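# Null Sets Suffice: A Short Proof of the Base Measure Theorem for PAP Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huot, Lew, Mansinghka and Staton proved a base measure theorem for higher-order, recursive probabilistic programs whose primitives are piecewise analytic under analytic partition (PAP). Every closed program of type $\mathbf{real}^n$ has a density, possibly infinite, with respect to a sum of Hausdorff measures on countable unions of manifolds, and these densities and base measures are compatible with one another. We give a short proof of the whole theorem. It identifies the null sets of a program and never computes a density, so it needs neither the coarea formula nor Sard's theorem. It also shows that exactly one base measure of this kind has the same null sets as the program, and that its manifolds can be taken analytic.

## I. Introduction

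This paper gives a simpler proof of the base measure theorem of Huot, Lew, Mansinghka and Staton [1, Theorem IV.3], the main result in their study of probabilistic programs. The theorem concerns closed programs of type $\mathbf{real}^n$, built from PAP primitives [2], conditionals, higher-order functions, recursion, uniform sampling and scoring. No termination or finite-mass assumption is made. We do not revisit the results of [1] on automatic differentiation.

### A. Base Measures for Probabilistic Programs

Monte Carlo algorithms compare programs through their densities, but a program need not have a Lebesgue density. Consider one that samples $u$ uniformly from $(0,1)$, returns $(u,u^2)$ if $u>\frac12$, and returns $(0,0)$ otherwise. Its natural base measure is length along an arc plus a unit mass at the origin.

Radul and Alexeev [3] proposed such sums of Hausdorff measures as base measures. The theorem of [1] says that countable versions of them, the *s-Hausdorff measures*, suffice for the whole language.

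### B. Reasoning with Null Sets

The proof in [1, Appx. E] constructs the density. It analyzes the maximal-rank locus of an analytic map on a connected domain and discards the remaining values by Sard's theorem. It then reduces to compact pieces, applies the coarea formula to each, and reassembles the results across dimensions. Uniqueness of the density takes a further induction on dimension.

We aim at a different statement: *the program has the same null sets as some s-Hausdorff measure*. This is easier to prove, because Jacobians, overlaps and multiplicities do not affect which sets are null. We may therefore work in an arbitrarily small neighborhood of almost every input, where the program is a coordinate projection onto a graph. A single application of the Radon–Nikodym theorem then supplies the density, and the compatibility claims follow from one lemma.

### C. Summary

- We recall the definitions that give the theorem its meaning (Section II).
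- We prove all four parts of the theorem, together with uniqueness and analyticity of the base measure (Section III). We take the semantics of [1] as given, since the statement refers to it, but use none of that paper's lemmas about measures or analytic sets.
- We show that the same theorem holds for the operational trace semantics, where no semantic model is needed (Appendix A). The main proof does not use this appendix.

## II. Semantics and Base Measures

Measures are Borel measures, and $\lambda$ is Lebesgue measure in the relevant dimension (unit mass on $\mathbb R^0$). We write $\nu\ll\mu$ if every $\mu$-null set is $\nu$-null, and $\nu\sim\mu$ if the two have the same null sets. We write $\mu|_A$ for restriction and $\rho\mu$ for the measure with density $\rho$, with $0\cdot\infty=0$.

### A. PAP Functions

**Definition II.1** (analytic set, PAP function [1], [2]). An *analytic set* has the form
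$$\{x\in U\mid g_1(x)\le0,\dots,g_l(x)\le0\},$$
with $U\subseteq\mathbb R^m$ open and each $g_i:U\to\mathbb R$ real analytic. A *c-analytic set* is a countable disjoint union of analytic sets. A function is *PAP* if its domain has a countable partition into analytic sets, on each of which it agrees with an analytic function defined on an open superset.

The intersection of two analytic sets is analytic: intersect the open domains and keep both lists of inequalities.

### B. The Measure Denoted by a Program

An ωPAP space comes with distinguished maps into it from c-analytic sets, called *plots*. Composing a plot with an ωPAP map gives a plot. We need only the following defining clauses from [1, Sec. II].

- A plot in a subset of $\mathbb R^k$ is a PAP function, and a plot in a product is a tuple of plots.
- For a plot in a countable coproduct, the domain splits into countably many c-analytic sets, on each of which the map is a plot in one summand.
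- A plot in the lifting $\mathbf LY$ is a plot in $Y$ on a c-analytic set, and is $\bot$ elsewhere.

Let $\Omega=\bigsqcup_m\mathbb R^m$ be the space of traces.

**Definition II.2** (sampler and its measure [1, Defs. IV.1, IV.4]). A *sampler* is an ωPAP map
$$p:\Omega\to\mathbf L\big((\mathbb R^n+1)\times[0,\infty)\times\Omega\big).$$
Let $D_m$ be the set of $r\in[0,1]^m$ on which $p$ returns a value $x(r)\in\mathbb R^n$, a weight $w(r)$ and the empty trace. The measure of $p$ is
$$\nu_p(E)=\sum_m\lambda\{(s,r)\mid r\in D_m,\ 0\le s\le w(r),\ x(r)\in E\}.\tag{1}$$

A closed program $\vdash t:\mathbf{real}^n$ denotes an element $\llbracket t\rrbracket$ of $\mathbf M\mathbb R^n$, which is defined as the image of $p\mapsto\nu_p$ [1, Def. IV.5]. Here we identify a measure with its integration operator. In the related model of [4], the image is also closed under suprema of increasing sequences. Our proof covers both readings.

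### C. s-Hausdorff Measures

Let $H^d$ be $d$-dimensional Hausdorff measure.

**Definition II.3** (s-Hausdorff measure [1]). A measure on $\mathbb R^n$ is *s-Hausdorff* if it equals $\sum_{d=0}^nH^d|_{M^d}$, where each *carrier* $M^d$ is a countable, possibly empty, union of $d$-dimensional smooth submanifolds. We call it *analytic* if these can be chosen to be real-analytic submanifolds.

Besides Fubini's theorem and the inverse function theorem, we use two textbook facts.

**(H)** [5, Ch. 2] On $\mathbb R^d$, $H^d$ is a positive finite multiple of $\lambda$. Bi-Lipschitz maps change $H^d$ by bounded factors. A $d$-dimensional submanifold is $\sigma$-finite for $H^d$ and null for $H^e$ when $e>d$. In particular, every s-Hausdorff measure is $\sigma$-finite.

**(RN)** [6, Theorem 2.2.1] If $\mu$ is $\sigma$-finite and $\nu$ is any measure with $\nu\ll\mu$, then $\nu=\rho\mu$ for a measurable $\rho$ with values in $[0,\infty]$, unique $\mu$-almost everywhere.

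## III. Reasoning about Null Sets

**Theorem III.1.** *For every closed program $\vdash t:\mathbf{real}^n$ of the language of [1], there is exactly one s-Hausdorff measure $B(t)$ with $B(t)\sim\llbracket t\rrbracket$. It is analytic, and the following hold.*

1. *$\llbracket t\rrbracket$ has a density $\rho_t:\mathbb R^n\to[0,\infty]$ with respect to $B(t)$.*
2. *Any density of $\llbracket t\rrbracket$ with respect to any s-Hausdorff measure equals $\rho_t$, $\llbracket t\rrbracket$-almost everywhere.*
3. *If $t_1,t_2$ are such programs and $\llbracket t_1\rrbracket\ll\llbracket t_2\rrbracket$, then $B(t_1)\ll B(t_2)$.*
4. *In that case, $B(t_1)=\mathbf 1_A\,B(t_2)$ for some Borel set $A$.*

Items 1–4 are Theorem IV.3 of [1]. As in the proof given there, item 4 carries the hypothesis of item 3.

### A. Programs Are Tame

**Definition III.1** (tame measure). A measure on $\mathbb R^n$ is *tame* if it has the same null sets as an analytic s-Hausdorff measure.

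**Lemma III.2.** *Let $(\nu_j)$ be countably many tame measures. If the null sets of $\nu$ are exactly the sets that are null for every $\nu_j$, then $\nu$ is tame.*

*Proof.* Let $\nu_j\sim\sum_dH^d|_{M_j^d}$ and put $M^d=\bigcup_jM^d_j$. A set is $H^d|_{M^d}$-null exactly when it is $H^d|_{M_j^d}$-null for every $j$. So $\nu\sim\sum_dH^d|_{M^d}$. ∎

In particular, countable sums and suprema of increasing sequences of tame measures are tame.

The next lemma isolates what we need from analyticity. Its proof adapts Mityagin's argument [7].

**Lemma III.3.** *If $g$ is analytic on an open set $U\subseteq\mathbb R^m$, then $\operatorname{sign}g\in\{-1,0,1\}$ is constant near almost every point of $U$.*

*Proof.* Suppose the sign is not constant near $x$. Then $g(x)=0$ by continuity, and some partial derivative of $g$ is nonzero at $x$ by analyticity. Choose one of least order and write it as $\partial_ih$, where $h$ is $g$ or a partial derivative of $g$. Then $x$ lies in
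$$\{h=0,\ \partial_ih\ne0\}.$$
This set meets each line parallel to the $i$-th axis in isolated points, so it is null by Fubini's theorem. There are countably many pairs $(h,i)$. ∎

**Proposition III.4.** *If $A\subseteq\mathbb R^m$ is an analytic set and $f$ is an analytic map into $\mathbb R^n$ defined on an open superset of $A$, then $f_*(\lambda|_A)$ is tame.*

*Proof.* Apply Lemma III.3 to the finitely many functions defining $A$ and to the minors of $Df$. Almost every $a\in A$ has a neighborhood on which all their signs are constant. This neighborhood lies in $A$, and $Df$ has a constant rank $k$ on it.

Fix such an $a$. Permute coordinates in the source and target so that the leading $k\times k$ minor of $Df(a)$ is nonzero. By the inverse function theorem,
$$\phi(x)=(f_1(x),\dots,f_k(x),x_{k+1},\dots,x_m)$$
is an analytic diffeomorphism from a smaller open neighborhood $W$ of $a$ onto a product $P\times Q$ of open cubes in $\mathbb R^k$ and $\mathbb R^{m-k}$. In these coordinates
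$$f(\phi^{-1}(u,v))=(u,h(u,v)).$$
The rank of this map is $k+\operatorname{rank}\partial_vh$. Hence $\partial_vh=0$, and $h$ depends only on $u$. Shrink $P$, and $W$ with it, so that $h$ is Lipschitz. Then $\psi(u)=(u,h(u))$ is a bi-Lipschitz map onto the graph $M$ of $h$, a $k$-dimensional analytic submanifold.

For every Borel set $E$ we have $\phi(W\cap f^{-1}E)=\psi^{-1}(E)\times Q$. Diffeomorphisms preserve null sets and $\lambda(Q)>0$, so by (H),
$$\lambda(W\cap f^{-1}E)=0\iff\lambda(\psi^{-1}E)=0\iff H^k(E\cap M)=0.$$
Thus $f_*(\lambda|_W)$ is tame. By second countability, countably many of the open sets $W\subseteq A$ cover almost all of $A$. Lemma III.2 finishes the proof. ∎

**Corollary III.5.** *Every element of $\mathbf M\mathbb R^n$ is tame.*

*Proof.* Let $p$ be a sampler. The inclusion $[0,1]^m\to\Omega$ is a plot, so the restriction of $p$ to $[0,1]^m$ is a plot. By the clauses of Section II-B, each of its three components partitions the set where $p\ne\bot$ into countably many analytic sets. On each of these, the component stays in one summand and agrees with an analytic function. Intersecting the three partitions gives:

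$(\ast)$ *$D_m$ is a countable disjoint union of analytic sets $C$, on each of which $x$ and $w$ agree with analytic functions.*

For each such $C$, the set $A=\{(s,r)\mid r\in C,\ 0\le s\le w(r)\}$ is analytic. By (1), $\nu_p$ is the countable sum of the images of the measures $\lambda|_A$ under $(s,r)\mapsto x(r)$. It is therefore tame, by Proposition III.4 and Lemma III.2. The same lemma shows that closing under increasing suprema adds only tame measures. ∎

### B. Comparing Base Measures

**Lemma III.6.** *If $\mu\ll\mu'$ are s-Hausdorff measures, then $\mu=\mathbf 1_A\,\mu'$ for some Borel set $A$.*

*Proof.* Let $\mu$ and $\mu'$ have carriers $M^d$ and $N^d$. Put
$$S^d=M^d\setminus\bigcup_{e<d}N^e,\qquad A=\bigcup_dS^d.$$
The set $S^d\setminus N^d$ misses $N^e$ for $e\le d$ and is $H^e$-null for $e>d$. So it is $\mu'$-null, hence $\mu$-null. Since it lies in $M^d$, it is $H^d$-null.

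Now, up to $H^d$-null sets,
$$A\cap N^d\;=\;S^d\cap N^d\;=\;S^d\;=\;M^d.$$
The first equality holds because $S^e$ misses $N^d$ for $e>d$ and is $H^d$-null for $e<d$. The second was just proved, and the third follows from (H). Therefore
$$\mathbf 1_A\,\mu'=\sum_dH^d|_{A\cap N^d}=\sum_dH^d|_{M^d}=\mu.\qquad∎$$

*Proof of Theorem III.1.* Corollary III.5 gives an analytic s-Hausdorff measure $B(t)\sim\llbracket t\rrbracket$. It is unique, because by Lemma III.6 two s-Hausdorff measures with the same null sets are each at most the other.

Item 1 is (RN). Item 3 is the chain $B(t_1)\sim\llbracket t_1\rrbracket\ll\llbracket t_2\rrbracket\sim B(t_2)$. Item 4 follows from item 3 and Lemma III.6.

For item 2, let $\llbracket t\rrbracket=\rho\mu$ with $\mu$ s-Hausdorff. Then $B(t)\sim\llbracket t\rrbracket\ll\mu$, so $B(t)=\mathbf 1_A\,\mu$ by Lemma III.6. Thus $\rho$ and $\rho_t\mathbf 1_A$ are both densities of $\llbracket t\rrbracket$ with respect to $\mu$. By (RN) they agree $\mu$-almost everywhere, hence $\llbracket t\rrbracket$-almost everywhere. The complement of $A$ is $B(t)$-null, hence $\llbracket t\rrbracket$-null, and the claim follows. ∎

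## IV. Related Work and Discussion

**Summary.** We derived the base measure theorem from the fact that a program shares its null sets with an s-Hausdorff measure. That fact is local, and at almost every point it reduces to the case of a coordinate projection.

**The original proof.** The closest work is [1], which contains the only earlier proof we know. We keep its encoding of the weight as an extra coordinate, and its use of analytic zero sets and constant-rank coordinates. We dispense with the global analysis of the rank, Sard's theorem, the coarea formula, the reassembly of densities and the induction on dimension. Item 3 is deduced in [1] from positivity of the constructed density, whereas here it is immediate from $B(t)\sim\llbracket t\rrbracket$. The coarea argument does give something that ours does not, namely a fiber-integral formula for the density. That formula is not part of the theorem.

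**Images of Lebesgue measure.** Preimages of null sets under maps that are submersions almost everywhere were studied by Ponomarev [8]. Proposition III.4 applies the same kind of local reasoning at every rank. Valette [9, Prop. 2.4] describes images of globally subanalytic measures using stratification and the coarea formula. That setting has finitely many strata, whereas recursive programs can require infinitely many.

**Measures of mixed dimension.** The set $A$ in Lemma III.6 lets the lowest-dimensional carrier through a point take priority, a rule found in [3, Sec. 4.2]. Vigneaux [10] studies related stratified measures in information theory. Saad [11] uses geometric measure theory to condition probabilistic programs.

**Which base measures occur.** Theorem IV.4 of [1] states that, with all partial PAP primitives available, every s-Hausdorff measure has the same null sets as some program. Theorem III.1 shows that this statement needs a restriction to analytic submanifolds.

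Indeed, let $\Gamma\subseteq\mathbb R^2$ be the graph of a smooth, nowhere analytic function $h:\mathbb R\to\mathbb R$, and suppose $\llbracket t\rrbracket\sim H^1|_\Gamma$. By uniqueness, $H^1|_\Gamma=B(t)$ is analytic. It has no atoms and $H^2(\Gamma)=0$, so its one-dimensional carrier contains a nonempty analytic curve $M$. The set $M\setminus\Gamma$ is open in $M$ and has length zero, so $M\subseteq\Gamma$. The tangents of $M$ are then nonvertical, which makes $h$ analytic on some interval, a contradiction.

## References

[1] M. Huot, A. K. Lew, V. K. Mansinghka, and S. Staton, "ωPAP spaces: Reasoning denotationally about higher-order, recursive probabilistic and differentiable programs," *LICS*, 2023. arXiv:2302.10636.

[2] W. Lee, H. Yu, X. Rival, and H. Yang, "On correctness of automatic differentiation for non-differentiable functions," *NeurIPS*, 2020.

[3] A. Radul and B. Alexeev, "The base measure problem and its solution," *AISTATS*, 2021. arXiv:2010.09647.

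[4] M. Vákár, O. Kammar, and S. Staton, "A domain theory for statistical probabilistic programming," *POPL*, 2019.

[5] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[6] R. B. Ash and C. A. Doléans-Dade, *Probability and Measure Theory*, 2nd ed. Academic Press, 2000.

[7] B. S. Mityagin, "The zero set of a real analytic function," *Math. Notes*, vol. 107, pp. 529–530, 2020. arXiv:1512.07276.

[8] S. P. Ponomarev, "Submersions and preimages of sets of measure zero," *Siberian Math. J.*, vol. 28, pp. 153–163, 1987.

[9] G. Valette, "Sobolev embedding theorem and subanalytic measures," arXiv:2604.22941, 2026.

[10] J. P. Vigneaux, "Typicality for stratified measures," arXiv:2212.10809, 2022.

[11] F. A. Saad, "Bayes rule for conditioning probabilistic programs," arXiv:2610.10792, 2026.

[12] J. Borgström, U. Dal Lago, A. D. Gordon, and M. Szymczak, "A lambda-calculus foundation for universal probabilistic programming," *ICFP*, 2016.

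[13] C. Mak, C.-H. L. Ong, H. Paquet, and D. Wagner, "Densities of almost surely terminating probabilistic programs are differentiable almost everywhere," *ESOP*, 2021.

## Appendix A. Operational Semantics

The ωPAP model enters our proof only through property $(\ast)$. For the trace semantics of [12], that property can be checked directly, by symbolic execution in the style of Mak et al. [13].

A configuration consists of a closed term, a weight and a remaining trace. It reduces by left-to-right call-by-value steps. The command $\mathbf{sample}$ removes and returns the head of the trace, and $\mathbf{score}\ c$ multiplies the weight by $\max(c,0)$. A primitive applied outside its domain is stuck.

For $\vdash t:\mathbf{real}^n$, let $D_m$ be the set of $r\in[0,1]^m$ for which $(t,1,r)$ reduces to a value $x(r)$ with weight $w(r)$ and empty trace. Define the *operational measure* of $t$ by (1).

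**Proposition A.1.** *Theorem III.1 holds with operational measures in place of denotations.*

*Proof.* It suffices to prove $(\ast)$. Fix $m$. A *family* over an analytic set $C\subseteq[0,1]^m$ is a configuration whose real constants, weight and trace entries are analytic functions of $r$ on an open superset of $C$. Its *shape*, meaning the rest of the syntax and the length of the trace, does not depend on $r$.

We claim that, for each $N$, the traces whose runs last at least $N$ steps split into countably many analytic sets, on each of which the $N$-th configuration is given by a family. For $N=0$, take $[0,1]^m$.

Given a family over $C$, its shape determines the next redex. If there is none, or it is $\mathbf{sample}$ on an empty trace, discard $C$. Function application, pair elimination, conditionals, unfolding of recursion and $\mathbf{sample}$ each produce another family over $C$.

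Suppose instead that a primitive is applied to real arguments $a(r)$, any Boolean arguments being fixed by the shape. The domain of the primitive splits into countably many analytic sets $A_i$, on which its real outputs are analytic and its Boolean outputs are constant. Each $C\cap a^{-1}(A_i)$ is analytic, by substituting $a$ into the inequalities defining $A_i$, and the next configuration is a family over it. The remaining points of $C$ are stuck. The command $\mathbf{score}$ is handled in the same way, using the PAP function $\max(\cdot,0)$. This proves the claim by induction.

Finally, the shape determines whether a configuration is a value with empty trace, and a run halts at no more than one $N$. So $D_m$ is a disjoint union of some of the countably many sets constructed, and $(\ast)$ follows. ∎
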